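# The Most Parsimonious Subsets for Kernel Principal Component Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subset-based kernel principal component analysis (KPCA) approximates a regression function on a subset of the sample space by a few eigenfunctions of a kernel restricted to that subset. We determine the best possible subsets for the Gaussian kernel. As $k\to\infty$, we find the smallest $k$-th eigenvalue over all measurable subsets of a given volume, including the exact constant in the base of its decay. Ellipsoids attain this constant and no other fixed shape does. The lower bound persists for the Gram matrices of all subsamples of a given size from a weakly dependent process, so it covers subsets selected from the responses. The proof rests on a new isoperimetric inequality: among subsets of $\mathbb R^p$ with a given volume, ellipsoids minimize the transfinite diameter. For shrinking subsets we obtain the sharp exponent in the trade-off between the number of subsets and a diverging number of components.

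**Keywords:** Eigenvalues, Gaussian kernel, isoperimetric inequality, kernel Gram matrix, KPCA, Remez inequality, transfinite diameter.

## 1 Introduction

Consider a response $Y$, a covariate $X\in\mathbb R^p$ with distribution $\mathsf P$, and the regression function

$$h(x)=\mathsf E(Y\mid X=x),\qquad x\in G,\tag{1.1}$$

on a measurable set $G$. Ke, Li and Yao (2015) estimate $h$ by projecting on the first $d$ eigenfunctions of a kernel restricted to $G$. Their premise is that a subset needs fewer components than the whole sample space. They allow disconnected subsets and subsets defined through the responses, although their numerical work uses nearest neighbours.

Their Proposition 1 supports this premise by stating that restriction cannot increase the rank of a kernel. For the Gaussian kernel

$$K(u,v)=\exp(-|u-v|^2/c),\tag{1.2}$$

however, the rank is infinite on every set of positive volume. Parsimony is then measured by the eigenvalues $\lambda_k(G)$ of the restricted kernel. This raises two questions. How small can a choice of $G$ make these eigenvalues? Can an irregular or data-driven subset do better than a neighbourhood?

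We answer both questions for a diverging number of components. Put $m=(p!\,k)^{1/p}$, and let $r$ be the radius of a ball whose volume is the least volume of a set of probability $\theta$. We prove that

$$\lambda_k(G)\geqslant\left\{\frac{\kappa_p r^2-o(1)}{c\,m}\right\}^{m}\quad\text{uniformly over all }G\text{ with }\mathsf P(G)\geqslant\theta,\tag{1.3}$$

where $\kappa_p$ is explicit. An ellipsoid of that volume attains the constant, and any other fixed shape loses a factor exponential in $m$. We also prove (1.3) for sample Gram matrices, and show that the best error with $N$ subsets and $d$ components is $(N^2d)^{-(1+o(1))(p!d)^{1/p}/p}$.

Earlier results on these eigenvalues mostly concern upper bounds or one fixed set. Widom (1964) found the leading term of $\log\lambda_k$ on an interval, and Belkin (2018) gave upper bounds that do not depend on the design. Logarithmic capacity governs the second term for related operators in one complex variable (Filonov and Pushnitski, 2006). Bandtlow and Nivoche (2022) treat widths of bounded holomorphic functions on a fixed regular compact set. Barthelmé and Usevich (2021) describe the spectrum degree by degree for a fixed configuration shrinking to a point, and Canas *et al.* (2012) give upper bounds for local PCA with a fixed number of components.

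For arbitrary sets, the Riesz rearrangement inequality shows that, under a uniform design, a ball maximizes $\lambda_1$. It gives no lower bound on the small eigenvalues. The Remez inequality of Brudnyi and Ganzburg (1973) gives (1.3) with a multiple of $r^{2p}$ in place of $\kappa_pr^2$. To our knowledge, neither the sharp uniform bound nor the extremal sets were known.

Our geometric tool, Theorem 1, extends to $\mathbb R^p$ the inequality of Pólya (1928) that the capacity of a real set is at least a quarter of its length. Its proof uses the directional Chebyshev constants of Zaharjuta (1975) and monotone transport in the manner of Knothe (1957); see Ledoux and Popescu (2009) for transport of logarithmic energies. The transfinite diameter of the ball was computed by Bloom *et al.* (2012). For shrinking subsets we use a quantitative version of two ideas in de Fernex *et al.* (2004), namely degeneration to monomials and passage to powers of an ideal.

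Section 2 sets up the problem and states the isoperimetric inequality. Section 3 gives the spectral theorems, Section 4 treats shrinking subsets, Section 5 gives examples and Section 6 concludes. The appendix contains the proofs.

## 2 Methodology

Throughout, $K$ is the kernel (1.2), and $p$ and $c$ are fixed. We write $|G|$ for the volume of $G$ and $r(G)$ for the radius of a ball with that volume.

### 2.1 Kernel spectrum and approximation error

Let $\lambda_1(G)\geqslant\lambda_2(G)\geqslant\cdots$ be the eigenvalues of the operator

$$f\mapsto\int_GK(\cdot,u)f(u)\,\mathsf P(du)$$

on $L_2(G,\mathsf P)$. For observations $X_1,\dots,X_n$ and $I\subset\{1,\dots,n\}$, let $\widehat\lambda_k(I)$ be the $k$-th eigenvalue of $n^{-1}\{K(X_i,X_j)\}_{i,j\in I}$.

These eigenvalues are the approximation errors of the method. Let $h$ range over the unit ball of the reproducing kernel Hilbert space of $K$. The largest squared $L_2(G,\mathsf P)$ distance from $h$ to the span of the first $d$ eigenfunctions is $\lambda_{d+1}(G)$. By the min–max principle, no other $d$ features do better. The same holds at the sample points with $\widehat\lambda_{d+1}(I)$. Centring, as in Ke *et al.* (2015), shifts the index by at most one and affects none of our results.

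### 2.2 An isoperimetric inequality

For a compact set $F\subset\mathbb R^p$, let $V_J(F)$ be the maximum of $|\det(x_i^\alpha)|$, where $\alpha$ runs over the multi-indices with $|\alpha|\leqslant J$ and the $x_i$ are $\binom{J+p}{p}$ points of $F$. The transfinite diameter of $F$ is

$$\delta(F)=\lim_{J\to\infty}V_J(F)^{1/l_J},\qquad l_J=\sum_{|\alpha|\leqslant J}|\alpha|.$$

The limit exists by Zaharjuta (1975). An affine map with linear part $A$ multiplies $\delta$ by $|\det A|^{1/p}$. Define

$$\delta_p=\exp\Big(-\frac1p\sum_{i=1}^p\int_0^1\frac{1-x^i}{1-x^2}\,dx\Big),\qquad H_p=\sum_{i=1}^p\frac1i,\qquad\kappa_p=2e^{H_p}\delta_p^2.\tag{2.1}$$

**THEOREM 1.** *Every compact set $F\subset\mathbb R^p$ of positive volume satisfies*

$$\delta(F)\geqslant\delta_p\,r(F),\tag{2.2}$$

*with equality for ellipsoids. Suppose that a bounded measurable set $G$ of positive volume is not an ellipsoid up to a null set. Then $\liminf_k\delta(F_k)>\delta_p\,r(G)$ for all compact sets $F_k\subset G$ with $|G\setminus F_k|\to0$.*

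In particular, equality in (2.2) forces $F$ to be an ellipsoid up to a null set.

## 3 Large sample theory

We impose two conditions.

**ASSUMPTION 1.** The distribution $\mathsf P$ has a bounded density.

**ASSUMPTION 2.** The process $\{X_i\}$ is strictly stationary with marginal distribution $\mathsf P$. Its $\alpha$-mixing coefficients satisfy $\alpha_t=O(t^{-a})$ for some $a>1$.

No eigenvalue gaps, bounds on eigenfunctions or regularity of the subsets are required. For $\theta\in(0,1)$, put

$$r_\theta=\inf\{r(G):\mathsf P(G)\geqslant\theta\}.$$

This is continuous in $\theta$. We call $\theta$ *elliptical* if $r_\theta$ is also the infimum of $r(E)$ over ellipsoids $E$ with $\mathsf P(E)>\theta$. Every $\theta$ is elliptical for a nondegenerate normal distribution, and every small $\theta$ is elliptical for the uniform distribution on a bounded open set.

**THEOREM 2.** *Let Assumption 1 hold, let $k\to\infty$ and put $m=(p!\,k)^{1/p}$.*

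*(i) For every $\theta\in(0,1)$,*

$$\inf_{\mathsf P(G)\geqslant\theta}c\,m\,\lambda_k(G)^{1/m}\geqslant\kappa_pr_\theta^2-o(1).\tag{3.1}$$

*If $\theta$ is elliptical, the left side converges to $\kappa_pr_\theta^2$.*

*(ii) Let $G$ be bounded with $|G|>0$, and let the density be positive almost everywhere on $G$. If $G$ is an ellipsoid up to a null set, then*

$$c\,m\,\lambda_k(G)^{1/m}\to\kappa_p\,r(G)^2.$$

*Otherwise the lower limit is strictly larger than $\kappa_p\,r(G)^2$.*

The set in (3.1) may change with $k$ and may have arbitrarily many pieces. Although the kernel is invariant only under rigid motions, the limit is the same for all ellipsoids of a given volume. Euclidean and Mahalanobis neighbourhoods of equal volume are therefore equally parsimonious at this precision.

**THEOREM 3.** *Let Assumptions 1 and 2 hold. Let $k\to\infty$ with $k=o(n^{a/(a+1)})$, and put $m=(p!\,k)^{1/p}$. For every $\theta\in(0,1)$,*

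$$\min_{|I|\geqslant\theta n}c\,m\,\widehat\lambda_k(I)^{1/m}\geqslant\kappa_pr_\theta^2-o_P(1).\tag{3.2}$$

*If $\theta$ is elliptical, the left side converges in probability to $\kappa_pr_\theta^2$.*

The minimum in (3.2) runs over all subsamples of at least $\theta n$ observations. The bound therefore applies to clustering, change-point detection and any other selection rule, including rules that use the responses.

## 4 Extension to shrinking subsets

We now let the probability of a subset tend to zero at any speed. The least total reconstruction error with $N$ subsets and $d$ components on each is

$$D(N,d)=\inf\sum_{l=1}^N\sum_{k>d}\lambda_k(G_l),$$

where the infimum is over measurable partitions $G_1,\dots,G_N$ of $\mathbb R^p$.

**THEOREM 4.** *Let Assumption 1 hold and let $\mathsf P$ have bounded support. Let $d\to\infty$ and put $m=(p!\,d)^{1/p}$. Then*

$$\lambda_{d+1}(G)\geqslant\{\mathsf P(G)^2/d\}^{(1+o(1))m/p}\tag{4.1}$$

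*uniformly over all measurable $G$, and*

$$D(N,d)=(N^2d)^{-(1+o(1))m/p}\tag{4.2}$$

*uniformly over $N\geqslant1$. A regular grid of cubes attains (4.2).*

Thus $N=d^\beta$ subsets multiply the logarithmic accuracy of global KPCA by $1+2\beta$, and no choice of subsets gives a larger factor.

## 5 Examples

**EXAMPLE 5.1 (Cubes).** The cube $[-s,s]^p$ has transfinite diameter $s/2$ (Schiffer and Siciak, 1962). By (A.10) below, $\delta(F_k)\to\delta(G)$ whenever compact sets $F_k$ exhaust a convex body $G$ in measure. Under a uniform design, Lemma 3 and Theorem 2 then show that $\lambda_k$ on a cube exceeds $\lambda_k$ on a ball of equal volume by a factor of at least $\{\varrho_p-o(1)\}^m$. Table 1 lists $\varrho_p$, the squared ratio of the two transfinite diameters.

Table 1: The optimal constant and the cost of cubical subsets

| $p$ | 1 | 2 | 3 | $\to\infty$ |
|---|---|---|---|---|
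| $\kappa_p$ | $e/2$ | $e^{1/2}$ | $2^{-1/3}e^{5/6}$ | $e$ |
| $\varrho_p$ | 1 | 1.067 | 1.112 | 1.399 |

**EXAMPLE 5.2 (Components saved).** Let $\mathsf P$ be uniform on a ball, and count the eigenvalues above a tolerance $\varepsilon\to0$. Inverting Theorem 2 shows that the best subset of probability $\theta$ needs the fraction

$$1-\frac{\{2+o(1)\}\log(1/\theta)}{\log\log(1/\varepsilon)}$$

of the components needed globally. Saving a fixed fraction therefore requires shrinking subsets.

## 6 Conclusion

For the Gaussian kernel, neighbourhoods in any ellipsoidal metric are asymptotically the most parsimonious subsets of their volume. Neither disconnected subsets nor data-driven selection can beat the bound (1.3). The results concern a fixed $p$ and $c$ and a diverging number of components. They determine the optimal eigenvalue up to a factor $e^{o(m)}$ for subsets of fixed probability, and to first logarithmic order for shrinking subsets. We do not claim that a ball minimizes $\lambda_k$ for any fixed $k$.

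## Appendix: Proofs of the theoretical results

Let $\mathcal P_J$ be the real polynomials of degree at most $J$. Let $\mathcal H_j$ be the homogeneous ones of degree $j$, with dimension $d_j\sim j^{p-1}/(p-1)!$. For $f=\sum f_\alpha x^\alpha$, let $|f|_1$ and $|f|_2$ be the $\ell_1$ and $\ell_2$ norms of the coefficients, and put

$$\|f\|_F=\sup_F|f|,\qquad\|f\|^2=\sum_\alpha\alpha!\,(c/2)^{|\alpha|}f_\alpha^2.$$

Let $\chi(x)=e^{-|x|^2/c}$. Since $K(u,v)=\chi(u)\chi(v)e^{2u\cdot v/c}$, the $\lambda_k(G)$ are the eigenvalues of the form $\int_G\chi^2f^2\,d\mathsf P$ relative to $\|f\|^2$. Thus $\lambda_k(G)$ is the least $\lambda$ for which this form is at most $\lambda\|f\|^2$ on a subspace of codimension less than $k$. The same description applies to $\widehat\lambda_k(I)$.

Rescaling $x$ and $\sqrt c$ together preserves the eigenvalues and $r^2/c$. We may therefore place bounded sets in $U=[-1,1]^p$. Determinants of quadratic forms refer to the monomial basis, and $C$ denotes a constant that may change from line to line.

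Let $e_1,\dots,e_R$ be bounded functions on a set, and let $t_i$ be the uniform distance from $e_i$ to the span of its predecessors. Expanding along the last row or column and using induction gives

$$\prod_it_i\leqslant\sup|\det\{e_i(x_l)\}|\leqslant R!\prod_it_i.\tag{A.1}$$

Order the monomials by degree and then lexicographically. Let $\tau_\gamma(F)$ be the uniform distance on $F$ from $x^\gamma$ to the span of the earlier monomials. Zaharjuta (1975) proved that, for compact $F$ and $y\in(0,\infty)^p$, the limit

$$z_F(y)=\lim_{J\to\infty,\ \gamma/J\to y}J^{-1}\log\tau_\gamma(F)$$

exists, and that its average over the simplex $\sum y_i=1$ is $\log\delta(F)$.

**LEMMA 1.** *For compact $F\subset U$ of positive volume and every $j\geqslant0$,*

$$\sum_{|\gamma|=j}\log\tau_\gamma(F)\geqslant\frac{(j+p)^p}{(p-1)!}\log\delta(F).$$

**PROOF.** Multiplying extremal polynomials gives $\tau_{\gamma+\beta}\leqslant\tau_\gamma\tau_\beta$, and $\tau_\beta\leqslant1$. Hence $z_F\leqslant0$, and $z_F(y)\leqslant\log\tau_\gamma$ whenever $y>\gamma$ coordinatewise.

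On the simplex $\sum y_i=j+p$, consider the cells $\{\gamma_i<y_i<\gamma_i+1,\ i<p\}$ for $|\gamma|=j$. They are disjoint, each has measure one for $dy_1\cdots dy_{p-1}$, and each lies above its $\gamma$. The sum is therefore at least the integral of $z_F$ over this simplex. By homogeneity, that integral is the right side. ■

For $g\in\mathcal H_j$, put $[g]_F=\inf\{\|g+f\|_F:f\in\mathcal P_{j-1}\}$. John's theorem and Gram–Schmidt orthogonalization give a quadratic form $Q$ on $\mathcal H_j$ with

$$[g]_F^2\leqslant Q(g)\leqslant d_j[g]_F^2,\qquad\det Q\geqslant\prod_{|\gamma|=j}\tau_\gamma(F)^2.\tag{A.2}$$

The analogous statement holds for $\|\cdot\|_F$ on $\mathcal P_J$.

Put $q=p-1$, $b(u)=(1-u^2)^{1/2}$ and

$$\phi(x)=\tfrac{1-x}2\log\tfrac{1-x}2+\tfrac{1+x}2\log\tfrac{1+x}2.$$

Two integrations by parts show that (2.1) is equivalent to $\delta_1=1/2$ and

$$\log\delta_p=q\int_0^1x^{q-1}\phi(x)\,dx+\frac qp\log\delta_q,\qquad p\geqslant2.\tag{A.3}$$

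**LEMMA 2.** *For an ellipsoid $E$, define $S_j(g)=\inf_{f\in\mathcal P_{j-1}}\int_E(g+f)^2dx$ on $\mathcal H_j$. Then $(\det S_j)^{1/(2jd_j)}\to\delta_pr(E)$, and $\delta(E)\leqslant\delta_pr(E)$.*

**PROOF.** After an affine change of variables, $E$ is the unit ball. Write $x=(t,x')$ and $\gamma=(i,\gamma')$, with $l=|\gamma'|$ and $j=i+l$. The classical orthogonal basis is defined recursively by

$$P_\gamma(x)=C_i(t)\,b(t)^lP_{\gamma'}\{x'/b(t)\},$$

where $C_i$ is the monic orthogonal polynomial for the weight $(1-t^2)^\sigma$ and $\sigma=l+q/2$. Its leading homogeneous parts form a unitriangular basis of $\mathcal H_j$. Hence $\det S_j=\prod_{|\gamma|=j}\int P_\gamma^2$. The formula for the norms of Jacobi polynomials and Stirling's formula give

$$\frac{\int P_\gamma^2}{\int P_{\gamma'}^2}=\frac{2^{2i+2\sigma+1}\,i!\,\Gamma(i+\sigma+1)^2\,\Gamma(i+2\sigma+1)}{\Gamma(2i+2\sigma+1)\,\Gamma(2i+2\sigma+2)}=e^{2j\phi(l/j)+O(\log j)}.$$

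For $p=1$ we have $l=0$, and the first claim follows. For $p\geqslant2$ and $\gamma$ uniform on $\{|\gamma|=j\}$, the ratio $l/j$ has limiting density $qx^{q-1}$. Induction and (A.3) give the first claim.

The sum of squares of an orthonormal basis of $\mathcal P_J$ is at most $CJ^{2p}$ on the ball, by Markov's polynomial inequality. Hadamard's inequality then gives

$$V_J(E)^2\leqslant(CJ^{2p})^{\dim\mathcal P_J}\prod_{j\leqslant J}\det S_j,$$

which proves the second claim. ■

**PROOF OF THEOREM 1.** Let $F\subset U$, put $r=r(F)$, and write $F_t=\{x':(t,x')\in F\}$. Let $T:(-1,1)\to[-1,1]$ be the increasing map that carries the first marginal of the uniform distribution on the unit ball to that on $F$. Differentiating the identity between the distribution functions gives, almost everywhere, $T'=r$ if $p=1$, and

$$r(F_{T(u)})^q\,T'(u)=r^pb(u)^q\qquad\text{if }p\geqslant2.\tag{A.4}$$

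Here the radius of a slice is taken in $\mathbb R^q$. Thus $T'\geqslant b^q/C$, while $\int T'\leqslant2$. It follows that every power of $|\log T'|$ is integrable and that $|T(u)-T(v)|\geqslant|u-v|^p/C$.

For $u<v$, let $A_1$ and $A_2$ be the difference quotients of $T$ on the two halves of $[u,v]$. Put

$$\Delta_T(u,v)=\log\frac{A_1+A_2}{2\sqrt{A_1A_2}}\geqslant0.$$

An increment of $T$ is at least the integral of $T'$. Jensen's inequality on each half therefore gives

$$\log\frac{T(v)-T(u)}{v-u}\geqslant\frac1{v-u}\int_u^v\log T'+\Delta_T(u,v).\tag{A.5}$$

We prove by induction on $p$ that

$$\log\delta(F)\geqslant\log(\delta_pr)+C_p\int\Delta_T\,d\Lambda,\tag{A.6}$$

where $C_p>0$ and $\Lambda$ is a measure that depends only on $p$ and has positive density on $\{-1<u<v<1\}$.

Let $\omega_\ell$ be the arcsine distribution on $[-\ell,\ell]$. Recall that $\int\log|u-v|\,\omega_\ell(dv)$ equals $\log(\ell/2)$ for $|u|\leqslant\ell$. For $\ell\leqslant1$ it equals $\log\{(1+\sqrt{1-\ell^2})/2\}$ at $u=\pm1$.

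If $p=1$, evaluate the Vandermonde determinant at points $T(u_i)$, with the $u_i$ drawn independently from $\omega_1$. Taking expected logarithms gives $\log\delta(F)\geqslant\iint\log|T(u)-T(v)|\,d\omega_1d\omega_1$, and (A.5) yields (A.6). Now let $p\geqslant2$.

*Step 1: a family of measures.* For $0\leqslant s\leqslant1$, put

$$\mu_s=\int_s^1\omega_{\sqrt{1-s^2/t^2}}\,dt,\qquad\text{that is,}\qquad\mu_s(du)=\frac{(1-s^2-u^2)_+^{1/2}}{\pi(1-u^2)}\,du.$$

These are multiples of the equilibrium measures of Jacobi weights (Saff and Totik, 1997). The mass of $\mu_s$ is $1-s$, and $\mu_s\leqslant\omega_1$. The arcsine potentials above give

$$\frac12\iint\log|u-v|\,d\mu_sd\mu_s+s\int\log b\,d\mu_s=\int_s^1t\,\phi(s/t)\,dt.\tag{A.7}$$

Let $\Lambda$ be the restriction of $\int_0^1s^{q-1}\mu_s\otimes\mu_s\,ds$ to $\{u<v\}$. Let $w$ be the density of $\int_0^1s^q\mu_s\,ds$. The substitution $s=b(u)x$ shows that $w$ is a constant multiple of $b^q$. We claim that every integrable $\zeta$ satisfies

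$$\int\Big(\frac1{v-u}\int_u^v\zeta\Big)d\Lambda=\frac1q\int\zeta w.\tag{A.8}$$

For $0<s<1$, the Cauchy transform of $\mu_s$ is $\{sz-(z^2-1+s^2)^{1/2}\}/(1-z^2)$. Hence the principal value of $\int(u-v)^{-1}\mu_s(dv)$ is $su/(1-u^2)$ on the support of $\mu_s$. If $\zeta=\xi'$ for a polynomial $\xi$, the left side of (A.8) is therefore

$$\int\xi(u)\frac{u\,w(u)}{1-u^2}\,du=-\frac1q\int\xi w'=\frac1q\int\xi'w.$$

Both sides of (A.8) integrate $\zeta$ against finite measures on $[-1,1]$. These measures have the same moments, so they coincide.

*Step 2: slicing.* Order the monomials $t^ix'^\gamma$ of $\mathcal P_J$ first by $\gamma$ and then by $i$. In a polynomial with leading term $t^ix'^\gamma$, the coefficient of $x'^\gamma$ is a monic polynomial $f(t)$ of degree $i$. The supremum of the whole polynomial on $F$ is thus at least $\sup_t|f(t)|\tau_\gamma(F_t)$.

Apply the left inequality of (A.1) to all these monomials. For each $\gamma$, apply the right inequality to the functions $t^i\tau_\gamma(F_t)$. With $R_l=J-l+1$, we obtain

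$$V_J(F)\geqslant\prod_{l=0}^J\prod_{|\gamma|=l}\Big\{\frac1{R_l!}\prod_{i<i'}|t_{l,i}-t_{l,i'}|\prod_i\tau_\gamma(F_{t_{l,i}})\Big\}$$

for arbitrary points $t_{l,1},\dots,t_{l,R_l}$ with nonempty slices. Lemma 1 and the induction hypothesis give

$$\sum_{|\gamma|=l}\log\tau_\gamma(F_t)\geqslant\frac{(l+q)^q}{(q-1)!}\log\{\delta_qr(F_t)\}.$$

Take $t_{l,i}=T(u_{l,i})$, where the $u_{l,i}$ are independent with distribution $\mu_s/(1-s)$ and $s=l/(J+1)$. Take expected logarithms, divide by $J^{p+1}$, and use $l_J\sim pJ^{p+1}/(p+1)!$. This gives

$$\frac{\log\delta(F)}{q(p+1)}\geqslant\int\log\{T(v)-T(u)\}\,d\Lambda+\int\log\{\delta_qr(F_{T(u)})\}\,w(u)\,du.\tag{A.9}$$

The Riemann sums converge because the integrals against $\mu_s$ and $\mu_s\otimes\mu_s$ are continuous in $s$. This continuity follows by dominated convergence from $\mu_s\leqslant\omega_1$ and the bounds after (A.4).

*Step 3: cancellation.* Insert (A.5) in the first integral of (A.9) and (A.4) in the second. By (A.8), the two terms containing $\log T'$ cancel. Since $\int w=1/\{p(p+1)\}$, identity (A.7) leaves

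$$\frac{\log\delta(F)}{q(p+1)}\geqslant\frac1{p+1}\int_0^1x^{q-1}\phi(x)\,dx+\frac{\log\delta_q+(p/q)\log r}{p(p+1)}+\int\Delta_T\,d\Lambda.$$

By (A.3), this is (A.6). Inequality (2.2) follows, and Lemma 2 gives equality for ellipsoids.

*Step 4: strictness.* Suppose that $\liminf\delta(F_k)\leqslant\delta_pr(G)$. The maps $T_k$ of the $F_k$ converge to the map $T$ of $G$ at its continuity points. By (A.6) and Fatou's lemma, $\Delta_T=0$ almost everywhere. The monotone function $T$ thus satisfies the midpoint equation almost everywhere, so it is affine.

The same argument applies after any rotation. Every one-dimensional marginal of the uniform distribution on $G$ is therefore an affine image of the marginal of a ball. Standardize both distributions to have mean zero and identity covariance. All their marginals then agree, so they coincide by the Cramér–Wold theorem. Hence $G$ is an ellipsoid up to a null set. ■

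We turn to the eigenvalues. The inequality of Brudnyi and Ganzburg (1973) states that, for a convex body $V$, a subset $G\subset V$ of positive volume and $f\in\mathcal P_J$,

$$\|f\|_V\leqslant\mathsf T_J\Big(\frac{1+\beta}{1-\beta}\Big)\|f\|_G,\qquad\beta=(1-|G|/|V|)^{1/p},\tag{A.10}$$

where $\mathsf T_J$ is the Chebyshev polynomial. Fix $v>0$, and let $G\subset U$ satisfy $|G|\geqslant v$. Then

$$\int_Gf^2dx=e^{O(m)}|f|_2^2\quad(f\in\mathcal P_{2m}),\qquad\|g\|^2=m^je^{O(m)}|g|_2^2\quad(g\in\mathcal H_j,\ j\leqslant2m).\tag{A.11}$$

For the first estimate, apply (A.10) to the part of $G$ where $f^2$ is at most twice its average. For the second, use $p^{-j}j!\leqslant\alpha!\leqslant j!$. We also need two consequences of Stirling's formula. For $s=O(m/\log m)$ and $j=m+O(m/\log m)$,

$$\|x_1^sg\|^2\geqslant s!\,(c/2)^s\|g\|^2=m^se^{o(m)}\|g\|^2,\tag{A.12}$$

$$\frac1{d_j}\sum_{|\gamma|=j}\log\|x^\gamma\|^2=j\log m-m\log(2e^{H_p}/c)+o(m).\tag{A.13}$$

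In (A.13) we used that the average of $\sum y_i\log y_i$ over the unit simplex is $1-H_p$.

**LEMMA 3.** *Let $G_k\subset U$ satisfy $|G_k|\geqslant v>0$. Let $\lambda$ be the $k$-th eigenvalue of $\int_{G_k}f^2dx$ on $\mathcal P_{2m}$, relative to $\|f\|^2$, where $m=(p!\,k)^{1/p}$. There are compact sets $F_k\subset G_k$ with $|G_k\setminus F_k|\to0$ and*

$$c\,m\,\lambda^{1/m}\geqslant2e^{H_p}\delta(F_k)^2-o(1).$$

**PROOF.** Write $\lambda=m^{-m}e^{m\xi}$. Since $\dim\mathcal P_{\lceil m\rceil}\geqslant k$, (A.11) bounds $\xi$ below. Since $\delta(F_k)\leqslant1$, we may also assume that $\xi$ is bounded above. Put $J=\lfloor m+Am/\log m\rfloor$ for a large constant $A$. There is a subspace $W\subset\mathcal P_J$ of codimension less than $k$ on which $\int_{G_k}f^2\leqslant\lambda\|f\|^2$.

*Step 1: homogeneous parts.* Let $\Pi$ be the orthogonal projection on $W$, and let $\Pi_j$ be its compression to $\mathcal H_j$. Let $L_j$ be spanned by the eigenvectors of $\Pi_j$ with eigenvalue at least $1/m$. Taking traces gives

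$$\sum_{j\leqslant J}\dim L_j\geqslant(1-1/m)\dim\mathcal P_J-k=d_J\{J-m+o(m/\log m)\}.\tag{A.14}$$

Each $g\in L_j$ is the part of degree $j$ of $f=\Pi\Pi_j^{-1}g\in W$, and $\|f\|^2\leqslant m\|g\|^2$. By (A.11),

$$\|g\|^2\leqslant m^je^{Cm}\int_{G_k}f^2\leqslant m^{j-m}e^{Cm}\|g\|^2,$$

with $C$ independent of $A$. For large $A$, it follows that $L_j=\{0\}$ unless $s=J-j\leqslant2Am/\log m$. Only these $j$ are considered below.

*Step 2: removing the higher degrees.* Define

$$\mathcal D_jf(x)=\frac{(-1)^s}{s!}\,\partial_t^s\{t^{-j-1}f(tx)\}\Big|_{t=1}.$$

This operator preserves each $\mathcal H_i$, fixes $\mathcal H_j$ and annihilates $\mathcal H_{j+1},\dots,\mathcal H_J$. Let $\mathbf f$ be the vector formed by an orthonormal basis of $W$, and put $\eta=1/\log m$. Cauchy's estimate on $|t-1|=\eta$ gives, for $f\in W$,

$$|\mathcal D_jf(x)|\leqslant e^{o(m)}\|f\|\,|\mathbf f(x)|\,e^{\Psi(x)},\qquad\Psi(x)=\log\max_{|t-1|\leqslant\eta}\frac{|\mathbf f(tx)|}{|\mathbf f(x)|}\geqslant0.$$

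To bound $\Psi$, fix a unit vector $e$. For real $y$, write $|\mathbf f(ye)|^2=|P(y)|^2$, where $P$ has at most $J$ zeros $z_i$, all in the closed lower half-plane. This is possible for almost every $e$. The maximum principle gives $|\mathbf f(ze)|\leqslant|P(z)|$ in the upper half-plane, and $|\mathbf f|$ is invariant under conjugation. Hence, for $|y|\leqslant\sqrt p$,

$$\Psi(ye)\leqslant\sum_i\log\Big(1+\frac{\eta\sqrt p}{|y-z_i|}\Big)\leqslant C\sqrt\eta\sum_i|y-z_i|^{-1/2}.$$

Integration in polar coordinates yields $\int_U\Psi\leqslant Cm\sqrt\eta$. We also have $\int_{G_k}|\mathbf f|^2\leqslant\lambda\dim W$.

By Markov's inequality, there is a compact set $F=F_k\subset G_k$ with $|G_k\setminus F|\to0$ on which $\Psi\leqslant m\eta^{1/4}$ and $|\mathbf f|^2\leqslant m\lambda\dim W$. Thus $\|\mathcal D_jf\|_F^2\leqslant e^{o(m)}\lambda\|f\|^2$ on $W$. With $f$ and $g$ as in Step 1, the polynomial $x_1^s\mathcal D_jf$ equals $x_1^sg$ plus terms of lower degree. By (A.12),

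$$[x_1^sg]_F^2\leqslant e^{o(m)}\lambda m^{-s}\|x_1^sg\|^2,\qquad g\in L_{J-s},\tag{A.15}$$

uniformly in $s$.

*Step 3: counting.* Let $\nu_1,\dots,\nu_{d_J}$ be the eigenvalues of the form (A.2) on $\mathcal H_J$, relative to $\|\cdot\|^2$. Put

$$y_i=\frac{\log(\lambda/\nu_i)}{\log m},\qquad\xi_*=\log\{2e^{H_p}\delta(F)^2/c\}.$$

The sequence $\xi_*$ is bounded, by Theorem 1. By (A.11), $\nu_i\leqslant e^{Cm}m^{-J}$, so all the $y_i$ are nonnegative when $A$ is large. Lemma 1, (A.2) and (A.13) give

$$\frac1{d_J}\sum_iy_i\leqslant J-m+\{\xi-\xi_*+o(1)\}\frac m{\log m}.$$

By (A.15) and the min–max principle, $\dim L_{J-s}$ is at most the number of $i$ with $y_i\geqslant s-o(m/\log m)$. Summing over $s\geqslant0$ gives

$$\sum_j\dim L_j\leqslant\sum_iy_i+d_J\,o(m/\log m).$$

Comparison with (A.14) shows that $\xi\geqslant\xi_*-o(1)$. ■

**LEMMA 4.** *Under Assumption 1, every ellipsoid $E$ satisfies $\limsup c\,m\,\lambda_k(E)^{1/m}\leqslant\kappa_pr(E)^2$.*

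**PROOF.** We may take $E\subset U$ and replace $\chi^2d\mathsf P$ by $dx$. Expand $f$ in the orthogonal polynomials of $E$, and let $g_j\in\mathcal H_j$ be the leading part of its component of degree $j$. Then $\int_Ef^2=\sum_jS_j(g_j)$.

Write $E=\{\psi\geqslant0\}$ with $\psi$ quadratic, and put $M_j=\psi^j/\int_E\psi^j$. For $|\gamma|=j$, the polynomial $\partial^\gamma M_j$ has degree at most $j$. Integration by parts therefore gives $\partial^\gamma g_j=\int_E(\partial^\gamma f)M_j$. In other words, $g_j$ is an average of the Taylor terms of degree $j$ of $f$ at points of $E$. A directional derivative has norm at most $C\sqrt i$ on $\mathcal H_i$, so

$$\|g_j\|\leqslant\|f\|\sum_{i\geqslant0}\frac{C^i(j+i)^{i/2}}{i!}\leqslant Ce^{C\sqrt j}\|f\|.\tag{A.16}$$

Put $\xi_*=\log\{\kappa_pr(E)^2/c\}$, fix $\xi>\xi_*$, and let $\lambda=m^{-m}e^{m\xi}$. Put $J_\pm=\lfloor m\pm Am/\log m\rfloor$. Since $S_j(g)\leqslant(C/j)^j\|g\|^2$, we have $\sum_{j>J_+}S_j(g_j)\leqslant\lambda\|f\|^2$ for large $A$.

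Let $\nu_i$ be the eigenvalues of $S_{J_-}$ relative to $\|\cdot\|^2$, and put $y_i=\log(\nu_i/\lambda)/\log m$. By (A.11), $y_i\geqslant0$ for large $A$. By Lemma 2 and (A.13), the average of the $y_i$ is

$$m-J_-+\{\xi_*-\xi+o(1)\}\,m/\log m.$$

For $j=J_-+s\leqslant J_+$ we have $S_j(x_1^sg)\leqslant S_{J_-}(g)$. By (A.12), the inequality $S_j\leqslant e^{o(m)}\lambda\|\cdot\|^2$ thus holds on a subspace $L_j\subset\mathcal H_j$ of codimension at most $d_j-d_{J_-}+\#\{i:y_i>s\}$.

Require $g_j=0$ for $j<J_-$, and $g_j\in L_j$ for $J_-\leqslant j\leqslant J_+$. The number of linear conditions on $f$ is at most

$$\dim\mathcal P_{J_-}+O(m^p/\log^2m)+\sum_i(y_i+1)=k+d_{J_-}\{\xi_*-\xi+o(1)\}\frac m{\log m},$$

which is eventually less than $k$. Under these conditions, (A.16) gives $\int_Ef^2\leqslant e^{o(m)}\lambda\|f\|^2$. Let $\xi\downarrow\xi_*$. ■

**PROOF OF THEOREM 2.** Fix a small $\epsilon>0$ and rescale so that $\mathsf P(U)>1-\epsilon$. Take any sequence of sets with probability at least $\theta$. Intersect them with $U$ and with the set where the density is at least $1/m$. The resulting sets $G_k$ eventually satisfy $r(G_k)\geqslant r_{\theta-2\epsilon}$, and $\chi^2d\mathsf P\geqslant dx/(Cm)$ on them. Lemma 3 and (2.2) give (3.1) after letting $\epsilon\downarrow0$. Lemma 4 gives the convergence for elliptical $\theta$.

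For (ii), rescale so that $G\subset U$. Apply Lemma 3 to the part of $G$ where the density is at least $1/m$, so that $|G\setminus F_k|\to0$. Theorem 1 and Lemma 4 then give both assertions. ■

**PROOF OF THEOREM 3.** Rescale so that $\mathsf P(U)>1-\epsilon$, and let $\mathsf P_n$ be the empirical distribution. We first show that

$$\mathsf P_n(G)\leqslant\mathsf P(G)+o_P(1)\tag{A.17}$$

uniformly over the sets $G=\{x\in U:R(x)\leqslant0\}$ with $0\neq R\in\mathcal P_{4m}$.

Divide $U$ into $L^p$ equal cubes, where $L/m\to\infty$ and $L^p=o(n^{a/(a+1)})$. For each cube $B$,

$$\mathrm{Var}\,\mathsf P_n(B)\leqslant\frac Cn\Big\{L^{-p}+\sum_{t\geqslant1}\min(L^{-p},\alpha_t)\Big\}\leqslant\frac Cn L^{-p(1-1/a)}.$$

Hence $\mathsf E\sum_B|\mathsf P_n(B)-\mathsf P(B)|\leqslant C\{L^{p(1+1/a)}/n\}^{1/2}\to0$. By Wongkew (1993), the points of $U$ within distance $t$ of the zero set of a nonzero polynomial of degree $J$ have volume at most $C\sum_{i=1}^p(Jt)^i$. The cubes meeting $\{R=0\}$ thus have total probability $O(m/L)$. Every other cube that meets $G$ lies in $G$. This proves (A.17).

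Now let $|I|\geqslant\theta n$. Choose $W\subset\mathcal P_{2m}$ of codimension less than $k$ on which

$$n^{-1}\sum_{i\in I}\chi(X_i)^2f(X_i)^2\leqslant\widehat\lambda_k(I)\|f\|^2.$$

With $\mathbf f$ an orthonormal basis of $W$, put $G=\{x\in U:|\mathbf f(x)|^2\leqslant m\widehat\lambda_k(I)\dim W\}$. At most $Cn/m$ indices $i\in I$ have $X_i\in U\setminus G$. By (A.17), with probability tending to one, $\mathsf P(G)\geqslant\theta-2\epsilon$ for all $I$ simultaneously. On $W$ we have $\int_Gf^2dx\leqslant e^{o(m)}\widehat\lambda_k(I)\|f\|^2$. Lemma 3, which holds for every sequence of sets, and (2.2) give (3.2).

Conversely, let $E$ be an ellipsoid with $\mathsf P(E)>\theta$, and put $I=\{i:X_i\in E\}$. Then $|I|\geqslant\theta n$ with probability tending to one. On the orthogonal complement of the first $k-1$ population eigenvectors, bound the empirical form by its trace. With Lemma 4 this gives

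$$\mathsf E\,\widehat\lambda_k(I)\leqslant\sum_{l\geqslant k}\lambda_l(E)\leqslant\left\{\frac{\kappa_pr(E)^2+o(1)}{cm}\right\}^m.$$

Markov's inequality completes the proof. ■

For shrinking sets, (A.11) is no longer uniform. We use products of polynomials in its place. Let $\mathcal Q_M$ be the polynomials of degree less than $M$ in each variable.

**LEMMA 5.** *Fix an integer $j\geqslant1$ and $\eta>0$. There are constants $C$ and $M_0$, depending only on $p$, $j$ and $\eta$, with the following property for $M\geqslant M_0$. Suppose that $F\subset U$ and that $\|f\|_F\leqslant\varepsilon|f|_2$ on a subspace $W\subset\mathcal Q_M$ of codimension $d$. Then $\|g\|_F\leqslant e^{CM}\varepsilon^j|g|_2$ on a subspace of $\mathcal Q_M$ of codimension at most $j^pd+\eta M^p$.*

**PROOF.** Take a large integer $A$, and put

$$\rho=\lfloor M/A^2\rfloor,\qquad B=A\rho,\qquad t=(3p+2)jA,\qquad\sigma=t+3j.$$

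*Step 1: a well-conditioned choice of scales.* Write $W=\ker Z$, where $Z$ has $d$ rows and its columns are indexed by exponents. For $s\in\mathbb R^p$, put

$$\psi(s)=\max_{|S|=d}\Big\{\log|\det Z_S|-\sum_{\alpha\in S}s\cdot\alpha\Big\}.$$

This function is convex, and its slopes in each coordinate lie in $[-M^{p+1},0]$. Sum its second differences over the grid $\{\sigma,2\sigma,\dots,L\sigma\}^p$. The sums telescope, so at some grid point $s$,

$$\sum_{i=1}^p\{\psi(s+\sigma e_i)+\psi(s-\sigma e_i)-2\psi(s)\}\leqslant p\sigma M^{p+1}/L.\tag{A.18}$$

Use $e^{-s_i}x_i$ as new variables. This preserves the hypotheses and changes the coefficient norms by at most $e^{CM}$. We may therefore take $s=0$.

Let $S$ attain $\psi(0)$. The elements of $W$ are $f'+\mathcal Tf'$, where $f'$ is supported off $S$ and the linear map $\mathcal T$ takes values supported on $S$. Consider the $2p$ norms given by

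$$|f|_{\pm i}^2=\sum_\alpha f_\alpha^2e^{\pm2\sigma\alpha_i}.$$

In orthonormal coordinates for any one of them, each minor of $\mathcal T$ is, up to sign, a weighted maximal minor of $Z$ divided by the weighted minor at $S$. The $2p$ amounts by which $\psi(\pm\sigma e_i)$ exceeds the term belonging to $S$ are nonnegative, and their sum is the left side of (A.18). The Cauchy–Binet formula thus gives

$$\det(I+\mathcal T^*\mathcal T)\leqslant2^{M^p}\exp(2p\sigma M^{p+1}/L).$$

For large $L$ and then large $M$, at most $\rho^p/(2pA)$ singular values exceed $e^\rho$. Hence all $2p$ inequalities

$$|\mathcal Tf'|_{\pm i}\leqslant e^\rho|f'|_{\pm i}\tag{A.19}$$

hold on a subspace of codimension at most $\rho^p/A$.

*Step 2: polynomials with concentrated coefficients.* Divide the exponents in $[0,AB)^p$ into blocks of side $B$, and divide each block into cells of side $\rho$. Call a block good if one of its cells has more than $\rho^p/A$ exponents outside $S$. At most $d/\{(1-1/A)B^p\}$ blocks are not good.

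For each good block, choose $f'$ supported in such a cell, with $|f'|_2=1$ and satisfying (A.19). Put $f=f'+\mathcal Tf'\in W$. A coefficient of $f$ at sup-distance $u$ from the cell has modulus at most $e^{\rho-\sigma u}$. Let $\bar f$ consist of the terms with $u\leqslant\rho$. Its exponents lie in $\gamma+[0,3\rho)^p$, where $\gamma+\rho\mathbf 1$ is the lowest corner of the cell. For large $M$,

$$1\leqslant|\bar f|_1\leqslant|f|_1\leqslant e^{2\rho},\qquad|f-\bar f|_1\leqslant e^{(2-\sigma)\rho}.$$

By Mahler (1962), the geometric mean of the modulus of a polynomial $g$ on the unit torus is at least $2^{-\sum_i\deg_ig}|g|_1$. After a monomial factor is removed, this shows that the geometric mean of $|\bar f|$ is at least $e^{-3p\rho}$.

*Step 3: products.* For a good block with lowest corner $z$, let $u_z$ range over the polynomials with exponents in

$$j(z+B\mathbf 1-\gamma)+[0,j(B-3\rho))^p\subset[0,2jB)^p.$$

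The product $u_z\bar f^j$ has exponents in $j(z+B\mathbf 1)+[0,jB)^p$. These boxes are disjoint for different blocks.

The singular values of $u_z\mapsto u_z\bar f^j$ are at most $e^{2j\rho}$, and their geometric mean is at least $e^{-3pj\rho}$. To see the latter, apply Jensen's inequality on the torus to each right singular vector, and note that the squared moduli of these vectors sum to a constant. Consequently, at most a fraction $1/A$ of the singular values are below $e^{-t\rho}$.

Now consider the map $(u_z)\mapsto g=\sum_zu_zf_z^j$, where $f_z$ is the polynomial chosen for block $z$. Replacing each $f_z$ by $\bar f_z$ changes this map in norm by at most

$$A^pje^{(2j-\sigma)\rho}\leqslant e^{-t\rho}/2.$$

Hence $|g|_2\geqslant e^{-t\rho}|(u_z)|_2/2$ on a subspace of dimension at least $j^p\{(1-3/A)^{p+1}(AB)^p-d\}$. Since $\|f_z\|_F\leqslant\varepsilon e^{2\rho}$, the image of this subspace satisfies $\|g\|_F\leqslant e^{CM}\varepsilon^j|g|_2$.

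The image lies in $\mathcal Q_{j(M+2B)}$ and has codimension at most $j^pd+j^pM^pO(1/A)$ there. Choose $A$ large and intersect with $\mathcal Q_M$. ■

**PROOF OF THEOREM 4.** Let $\mathsf P$ be supported in $U$, let $\mathsf P(G)>0$, and put $\lambda=\lambda_{d+1}(G)$. Fix a large integer $\ell$, and put $J=\lceil\ell m\rceil$ and $M=J+1$. Constants $C$ may depend on $\ell$, but not on $G$ or $d$.

There is a subspace $W\subset\mathcal Q_M$ of codimension at most $d$ on which $\int_G\chi^2f^2d\mathsf P\leqslant\lambda\|f\|^2$. Apply Markov's inequality to the sum of squares of an orthonormal basis of $W$. This gives a compact set $G'\subset G\cap U$ with $\mathsf P(G')\geqslant\mathsf P(G)/3$ and

$$\|f\|_{G'}^2\leqslant CM^p\lambda\|f\|^2/\mathsf P(G),\qquad f\in W.$$

Write $f(x)=\widetilde f(x/\sqrt m)$ and $F=G'/\sqrt m$. Since $\|f\|\leqslant e^{Cm}|\widetilde f|_2$, we obtain $\|\widetilde f\|_F\leqslant\varepsilon|\widetilde f|_2$ with $\varepsilon^2=e^{Cm}\lambda/\mathsf P(G)$. If $\varepsilon\geqslant1$, then (4.1) is immediate, so assume $\varepsilon<1$. Theorem 1 and Assumption 1 give

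$$\log\frac1{\delta(F)}\leqslant\frac1{2p}\log\frac d{\mathsf P(G)^2}+C.\tag{A.20}$$

Let $Q$ be the form in (A.2) for the norm $\|\cdot\|_F$ on $\mathcal P_J$, a space of dimension at least $\ell^pd$. Its eigenvalues relative to $|\cdot|_2^2$ are at most $e^{Cm}$. For each $j<\ell$, apply Lemma 5 with a constant $\eta$ so small that $\eta M^p\leqslant d$. It shows that at least $(\ell^p-j^p-1)d$ of the eigenvalues are at most $e^{Cm}\varepsilon^{2j}$. Summing over $j$ gives

$$\tfrac12\log\det Q\leqslant Cmd-\{1-O(1/\ell)\}\frac p{p+1}\ell^{p+1}d\log\frac1\varepsilon.$$

On the other hand, Lemma 1 and $m^p=p!\,d$ give

$$\tfrac12\log\det Q\geqslant-\{1+o(1)\}\frac p{p+1}\ell^{p+1}md\log\frac1{\delta(F)}.$$

Combining these bounds with (A.20), we find

$$\log\frac1\lambda\leqslant\{1+O(1/\ell)+o(1)\}\frac mp\log\frac d{\mathsf P(G)^2}+Cm+\log\frac1{\mathsf P(G)}.$$

The last two terms are of smaller order than the first, uniformly in $G$. Letting $d\to\infty$ and then $\ell\to\infty$ proves (4.1). Every partition into $N$ sets has a member of probability at least $1/N$, so the lower bound in (4.2) follows.

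For the upper bound, divide $U$ into $\lfloor N^{1/p}\rfloor^p$ equal cubes. Let $s$ be the largest integer with $\dim\mathcal P_{s-1}\leqslant d$, so that $s=m+O(1)$. Translate a cube $B$ to the origin and truncate the series for $e^{2u\cdot v/c}$ before degree $s$. The truncated kernel has rank at most $d$. The remainder is nonnegative definite, and its diagonal is at most $(2|u|^2/c)^s/s!$. Hence

$$\sum_{k>d}\lambda_k(B)\leqslant\mathsf P(B)\,(CN^{-2/p})^s/s!.$$

Summing over the cubes and applying Stirling's formula proves (4.2). ■
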